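# A SHORT PROOF OF BALAS'S FACET CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a proper face of a 0-1 polytope be defined by an inequality whose coefficients and right-hand side are nonzero. Balas (1997) showed that, after the variables have been merged into groups by certain reduction steps, the face is a facet if and only if enough of the vectors of weighted group sums of its points are linearly independent. We give a short proof of this theorem. It rests on one observation: a step that merges $r$ groups lowers the rank of these vectors by exactly $r-1$. Necessity and sufficiency follow together, and so does the linear independence of the points generated by Balas's procedures. The polytope need not be full-dimensional.

## 1. Introduction

Let $N:=\{1,\dots,n\}$, and let $P\subseteq\mathbf R^n$ be a *0-1 polytope*, that is, the convex hull of a set of 0-1 points. Given an inequality $\alpha x\le\alpha_0$ valid for $P$, put

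$$F:=\{x\in P:\alpha x=\alpha_0\},\qquad F_I:=F\cap\{0,1\}^n,$$

so that $F=\operatorname{conv}F_I$. Throughout the paper we assume that

$$\alpha_0\ne0,\qquad \alpha_j\ne0\ \ (j\in N),\qquad \emptyset\ne F\ne P. \tag{1}$$

These are the hypotheses under which Balas (1997) works; see his Sections 1 and 2. The last one implies $\dim F\le\dim P-1$, and $F$ is a *facet* when equality holds.

The *rank* of a set of vectors is the dimension of its linear span. Since $\alpha_0\neq0$, the affine hull of $F$ misses the origin, and therefore

$$\operatorname{rank}F=\operatorname{rank}F_I=\dim F+1. \tag{2}$$

Thus one can show that $F$ is a facet by producing $\dim P$ linearly independent points in it. Balas (1990, 1997) devised a way to shrink this task. The variables are merged into groups by steps called $r$-reductions, and each point is replaced by its *pattern*, which has one coordinate per group. His main result (1997, Theorem 9) says that, when $s$ groups remain, $F$ is a facet if and only if its points have $s+\dim P-n$ linearly independent patterns. The method extends a condition of Chvátal (1975) for vertex packing, and was applied to traveling salesman polytopes by Balas and Fischetti (1997).

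Balas's proof, the only one we know of, follows a sequence of points generated along with the reductions. He first shows that these points share a pattern, and then that they are linearly independent. Sufficiency is obtained by extending the sequence. Necessity takes a separate argument, which selects columns from a matrix of points and compares them with the columns of its matrix of patterns.

In this paper we keep track of a single number, the rank of the patterns, and compute its change in one reduction. The result is an identity from which both directions of the theorem can be read off. No sequence of points has to be constructed or extended, and the properties of Balas's sequence become consequences of the identity. We use none of his results.

The definitions and the criterion are due to Balas; our contribution is the proof. Its only tool is the rank-nullity theorem, and dimension counts for linear images of polyhedra are familiar. Balas and Oosten (1998) give one for coordinate projections. Closer to our setting, Bhardwaj, Chen and Narayanan (2026, Proposition A.1) obtain a dimension identity by separating directions within groups from group sums, for 0-1 sets invariant under permutations within each group. No symmetry is assumed here.

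Section 2 contains the complete proof of the criterion. Section 3 derives the properties of the reduction procedure, and Section 4 illustrates the argument on vertex packing.

## 2. $r$-Reduction

An *$s$-partition* $\pi=\{N_1,\dots,N_s\}$ divides $N$ into $s$ nonempty parts. The partition into singletons is called *trivial*, and $\{N\}$ is called *improper*. The *$\pi$-pattern* of $x\in\mathbf R^n$ is the vector $\pi(x)\in\mathbf R^s$ with coordinates

$$\pi_k(x):=\sum_{j\in N_k}\alpha_jx_j,\qquad k=1,\dots,s.$$

The map $x\mapsto\pi(x)$ is linear. If $x\in F$, the coordinates of $\pi(x)$ add up to $\alpha_0$; in particular, $\pi(x)\neq0$.

Let $R\subseteq\{1,\dots,s\}$, with $r:=|R|\ge2$. Suppose there are points $x^1,\dots,x^r\in F_I$ whose $\pi$-patterns are linearly independent and agree in every coordinate outside $R$. Replacing the parts $N_k$, $k\in R$, with their union is then called an *$r$-reduction*, and we call $x^1,\dots,x^r$ its *witnesses*. A partition is *valid* if it can be reached from the trivial one by a sequence of such reductions, possibly empty, in which $r$ may vary.

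**Lemma 1.** *Let $\pi$ be a valid $s$-partition, and let $X\subseteq F$ contain the witnesses of a sequence of reductions leading from the trivial partition to $\pi$. Then*

$$\operatorname{rank}\pi(X)=\operatorname{rank}X-(n-s). \tag{3}$$

*Proof.* For the trivial partition, $s=n$ and the map $x\mapsto(\alpha_jx_j)_{j\in N}$ is invertible, so (3) holds. An $r$-reduction lowers the number of parts by $r-1$. By induction, it suffices to show that it also lowers the rank of the patterns of $X$ by $r-1$.

Consider, then, an $r$-reduction from $\pi$ to $\pi'$, with index set $R$ and witnesses $x^1,\dots,x^r\in X$. Let $L$ be the span of $\pi(X)$, and let $\sigma$ be the linear map that replaces the coordinates indexed by $R$ with their sum. Then $\pi'(x)=\sigma(\pi(x))$ for all $x$, so $\pi'(X)$ spans $\sigma(L)$.

The kernel of $\sigma$ consists of the vectors that vanish outside $R$ and have coordinate sum zero. It has dimension $r-1$. It contains the $r-1$ linearly independent vectors

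$$\pi(x^t)-\pi(x^1),\qquad t=2,\dots,r,$$

because the patterns of the witnesses agree outside $R$ and all have coordinate sum $\alpha_0$. These vectors therefore span the kernel, and they lie in $L$. Hence $\ker\sigma\subseteq L$, and $\dim\sigma(L)=\dim L-(r-1)$. □

**Theorem 2** (Balas 1997, Theorem 9). *Assume (1), and let $\pi$ be any valid $s$-partition. Then $F$ is a facet of $P$ if and only if there are $s+\dim P-n$ points of $F$ whose $\pi$-patterns are linearly independent. The same holds with the points required to lie in $F_I$.*

*Proof.* Take $X=F$ or $X=F_I$. By (2) and (3),

$$\operatorname{rank}\pi(X)=s+(\dim F+1)-n\le s+\dim P-n,$$

and equality holds if and only if $F$ is a facet. □

The same identity gives Balas's sufficient condition (his Corollaries 3, 4 and 8).

**Corollary 3.** *Assume (1). If some $s$-partition is valid, then $\dim F\ge n-s$. In particular, if the improper partition is valid, then $F$ is a facet of $P$.*

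*Proof.* By (2) and (3), $\dim F=n-s+\operatorname{rank}\pi(F)-1$, and $\operatorname{rank}\pi(F)\ge1$. For $s=1$ this gives $n-1\le\dim F\le\dim P-1\le n-1$. □

## 3. The reduction procedure

Balas generates valid partitions by a procedure in which consecutive reductions share a witness.

**Reduction procedure.**

*Initialization.* Take the trivial partition, and start a list with one point of $F_I$.

*Iterative Step.* Perform an $r$-reduction, for some $r\geq 2$, that has the last point of the list among its witnesses. Append the other $r-1$ witnesses to the list and repeat. Stop when no such reduction exists.

His *2-reduction procedure* asks at each step for a point whose pattern differs from that of the last point in exactly two coordinates. This is the above procedure restricted to $r=2$. Indeed, two patterns with the same nonzero coordinate sum are linearly independent if and only if they are distinct, and they cannot differ in just one coordinate.

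The next statement covers Lemmas 1 and 6 and Theorems 2 and 7 of Balas (1997).

**Theorem 4.** *Assume (1). Whenever the current partition $\pi$ of either procedure has $s$ parts, the list consists of $n-s+1$ linearly independent points, all with the same $\pi$-pattern.*

*Proof.* Each step adds $r-1$ entries to the list and lowers the number of parts by $r-1$, so the list has $n-s+1$ entries. Lemma 1, applied to the set $X$ of these entries, gives

$$n-s+1\ \ge\ \operatorname{rank}X\ =\ n-s+\operatorname{rank}\pi(X)\ \ge\ n-s+1.$$

Thus the entries are linearly independent and their patterns are proportional. Having the same nonzero coordinate sum, the patterns are equal. □

We also recover his Corollary 10.

**Corollary 5.** *Assume (1), and let $\dim P=n$. Then $F$ is a facet of $P$ if and only if the improper partition is valid. In that case every run of the reduction procedure, with $r$ unrestricted, ends with the improper partition.*

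*Proof.* Sufficiency is part of Corollary 3. Suppose that $F$ is a facet and that the current partition $\pi$ has $s\ge2$ parts. By Theorem 2, $\pi(F_I)$ spans $\mathbf R^s$. The pattern of the last point in the list is nonzero, so it belongs to a basis of $\mathbf R^s$ contained in $\pi(F_I)$. The corresponding points witness an $s$-reduction with $R=\{1,\dots,s\}$. Hence the procedure cannot stop before $s=1$. □

The proof of the criterion in Balas (1997) uses $n-s+1$ points with a common pattern, as supplied by the procedure. The proof in Section 2 needs no link between the witnesses of different reductions, and so it also covers valid partitions that the procedure cannot reach.

**Example 1.** Let $P:=\operatorname{conv}\{0,e_1,e_2,e_3,e_4\}\subseteq\mathbf R^4$, where the $e_j$ are the unit vectors, and consider $x_1+x_2+x_3+x_4\le1$. Here $F_I=\{e_1,e_2,e_3,e_4\}$. The partition $\pi=\{\{1,2\},\{3,4\}\}$ is valid: use first the witnesses $e_1,e_2$, and then $e_3,e_4$. The four points have $\pi$-patterns

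$$(1,0),\quad(1,0),\quad(0,1),\quad(0,1).$$

No three of these coincide, so by Theorem 4 the procedure never produces $\pi$. Theorem 2 still applies. It asks for $2+4-4=2$ independent patterns, and confirms that $F$ is a facet.

## 4. Application to vertex packing

Let $G$ be a graph with vertex set $N$, let $P$ be the convex hull of the incidence vectors of its vertex packings (stable sets), and let $\alpha(G)$ be the largest size of a packing. An edge is *critical* if its deletion increases $\alpha(G)$. Balas observed that a critical edge yields a 2-reduction of the trivial partition. Since witnesses may be chosen afresh at every step, this observation can be iterated directly.

**Corollary 6** (Chvátal 1975). *If the critical edges form a connected spanning subgraph of $G$, then $\sum_{j\in N}x_j\le\alpha(G)$ defines a facet of $P$.*

*Proof.* Condition (1) holds, since $\alpha(G)\geq1$ and $0\in P\setminus F$. Let $\pi$ be a valid partition with at least two parts, and choose a critical edge $ij$ whose ends lie in different parts. The graph $G-ij$ has a packing $Y$ of size $\alpha(G)+1$, which must contain both $i$ and $j$. Then $Y\setminus\{i\}$ and $Y\setminus\{j\}$ are maximum packings of $G$, and the patterns of their incidence vectors differ in exactly two coordinates. So $\pi$ admits a 2-reduction. Repeating this from the trivial partition, we reach the improper one, and Corollary 3 applies. □

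## References

1. E. Balas, *Finding out whether a valid inequality is facet defining*, in R. Kannan and W. R. Pulleyblank (eds.), *Integer Programming and Combinatorial Optimization*, University of Waterloo Press (1990), 45-59.

2. E. Balas, *Recognizing facet defining inequalities*, Acta Mathematica Vietnamica **22** (1997), 7-28.

3. E. Balas and M. Fischetti, *On the monotonization of polyhedra*, Mathematical Programming **78** (1997), 59-84.

4. E. Balas and M. Oosten, *On the dimension of projected polyhedra*, Discrete Applied Mathematics **87** (1998), 1-9.

5. A. Bhardwaj, C. Chen and V. Narayanan, *Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations*, arXiv:2609.36827 (2026).

6. V. Chvátal, *On certain polytopes associated with graphs*, Journal of Combinatorial Theory B **18** (1975), 138-154.
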